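# Infrastructure Network Protection and Recovery under Node Attacks: Optimal Cost and Forced Modularity

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen, Touati and Zhu introduced a three-stage game in which a designer builds a network, an adversary cuts links, and the designer repairs. We analyze this game when the adversary destroys nodes. The central question is how many links an $n$-node network needs if, after the loss of any $b$ nodes, $k$ new links must suffice to reconnect the survivors. The case $k=0$ is Harary's theorem, and the case $b=n-k-2$ is Turán's theorem.

Put $\beta=(b+1)/(k+1)$ and $\sigma=(b+1)/n$. For $\sigma\le 1-\varepsilon$ and $3\le\beta\le\sqrt n$, we prove that the least average degree is
$$\beta+\frac{\log\beta}{\log(1/\sigma)}+O_\varepsilon\Big(1+\frac{\log\log\beta}{\log(1/\sigma)}\Big).$$
If also $\sigma\ge\varepsilon$ and $\beta$ is large, every optimal network is modular: almost all nodes lie in disjoint, sparsely interconnected cliques of about $\beta$ nodes. We deduce the designer's equilibrium payoff, up to an explicit error, when $k\ge\sqrt n$ and the costs satisfy conditions given below. Finally, we let the adversary destroy a fixed fraction of the nodes and also cut $g$ links, where $1\ll k\ll g=O(n)$. The optimal cost then rises by a constant factor, which we determine, and random graphs become asymptotically optimal.

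## 1 Introduction

An operator can keep an infrastructure connected through an attack in two ways. It can install spare links beforehand, or it can build new links afterwards. Chen, Touati and Zhu [1, 2] placed both options in one dynamic game and asked how they trade off, and which networks result.

Their adversary removes links. A physical attack often removes facilities instead, such as substations, routers or relay drones. Without recovery this distinction has no effect on the optimal design, because the Harary graph [4] is optimal against both threats. We show that once recovery is possible, the type of attack determines the architecture.

We obtain three main results, with $\beta$ and $\sigma$ as in the abstract.

- **Cost (Theorem 1).** For $\sigma\le1-\varepsilon$ and $3\le\beta\le\sqrt n$, we find the first two terms of the optimal average degree, for any additional connectivity requirement. The first term is $\beta$, so repair capacity divides the redundancy needed. The second term is $\log\beta/\log(1/\sigma)$.
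- **Architecture (Theorem 2).** If also $\sigma\ge\varepsilon$ and $\beta$ is large, every network within $O(\log\beta)$ of the optimal average degree consists mostly of cliques with sparse connections between them. The nodes in the model are identical and have no geography, so the modules arise from optimality alone.
- **Coordinated attacks (Theorem 3).** Suppose that $b/n\to\sigma\in(0,1)$ and that the adversary can also cut $g$ links, with $1\ll k\ll g=O(n)$ and $g/n$ convergent. Then the optimal degree follows an explicit Poisson law. Even for $g=o(n)$, it rises by the factor $\sigma^{-1}\log\frac1{1-\sigma}$.

Proposition 1 translates the first two results into statements about subgame perfect equilibria (SPE). All results are asymptotic, and we have not optimized the constants.

***Related Works:*** The timing and payoffs of our game come from [1, 2]. Dziubiński and Goyal [3] study network design against node attacks without repair. Lombardi, Ciardiello and Liu [11] study random node failures, also without repair.

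The least number of nodes whose deletion leaves $l$ components is the $l$-connectivity of Chartrand, Kapoor, Lesniak and Lick [6]. See also [7, 10] and Chvátal's toughness [9]. Day, Oellermann and Swart [8] studied the sizes of graphs with given order and $l$-connectivity. We have not been able to consult that paper, and our elementary Lemma 2 may be known. We know of no earlier determination of the second term or of the extremal structure.

A term of the same form as our second term occurs in degree bounds for dispersers [12]. Here the difficulty is to prove that it adds to the first term, with coefficient one. Our greedy decomposition comes from a standard proof of Turán's theorem [5], and our construction uses the usual union bound for random expanders [15]. The separation of frequent and rare neighbors in Lemma 8 is in the spirit of sunflower arguments [13].

***Organization of the Paper:*** Section 2 defines the game. Section 3 reduces it to an extremal problem. Section 4 states and proves the main results. Section 5 works through an example, and Section 6 concludes.

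## 2 Dynamic Game Formulation

There are $n$ nodes, a designer $D$ and an adversary $A$. The horizon $[0,1]$ is divided into periods of positive lengths $\tau$, $\tau_R$ and $\tau_H=1-\tau-\tau_R$. Play is as follows.

- At time $0$, $D$ builds a simple graph $G$ with link set $\mathcal E_1$, at cost $c_D$ per link.
- At time $\tau$, $A$ destroys a proper subset $X$ of the nodes, at cost $c_A$ per node.
- At time $\tau+\tau_R$, $D$ adds a set $\mathcal E_2$ of links between survivors, at cost $c_R$ per link.

Besides using node attacks, we differ from [1] in allowing emergency links to have their own price. Let $\mathbb 1_1,\mathbb 1_2,\mathbb 1_3$ indicate that $G$, $G-X$ and $(G-X)+\mathcal E_2$, respectively, are connected. The payoffs are
$$U_D=\tau\mathbb 1_1+\tau_R\mathbb 1_2+\tau_H\mathbb 1_3-c_D|\mathcal E_1|-c_R|\mathcal E_2|,$$
$$U_A=1-\tau\mathbb 1_1-\tau_R\mathbb 1_2-\tau_H\mathbb 1_3-c_A|X|.$$
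Define
$$k=\Big\lfloor\frac{\tau_H}{c_R}\Big\rfloor,\qquad a=\Big\lfloor\frac{\tau_R}{c_A}\Big\rfloor,\qquad b'=\Big\lfloor\frac{\tau_H}{c_A}\Big\rfloor,\qquad b=\Big\lfloor\frac{1-\tau}{c_A}\Big\rfloor .$$
To avoid ties, we assume that none of these four ratios is an integer.

Call $G$ **$(b,k)$-repairable** if deleting at most $b$ nodes always leaves at most $k+1$ components. Call it **$(a,b,k)$-resilient** if, in addition, deleting at most $a$ nodes always leaves it connected. Let $m(n,a,b,k)$ be the least number of links in such a graph.

Logarithms are natural, and we write
$$K=k+1,\quad \beta=\frac{b+1}{K},\quad \sigma=\frac{b+1}{n},\quad L=\frac{\log\beta}{\log(1/\sigma)},\quad \xi=1+\frac{\log\log\beta}{\log(1/\sigma)}.$$
For a node set $W$, let $c(W)$ be the number of components of $G[W]$. Let $\partial W$ be the set of nodes outside $W$ that have a neighbor in $W$. The average degree of $G$ is denoted by $d$.

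## 3 Game Analysis

Let $\kappa$ be the least number of nodes whose deletion disconnects $G$. Let $\kappa^*$ be the least number whose deletion leaves at least $k+2$ components. Either may be infinite.

**Lemma 1.** *In any SPE, the play following $G$ is as in the table.*

| Situation | $(\mathbb 1_1,\mathbb 1_2,\mathbb 1_3)$ | Condition on $G$ |
|---|---|---|
| 1 | $(1,1,1)$ | $(a,b,k)$-resilient |
| 2 | $(1,0,1)$ | connected, $\kappa\le a$ and $\kappa^*-\kappa>b'$ |
| 3 | $(1,0,0)$ | any other connected graph |
| 4 | $(0,0,1)$ | disconnected and $(b',k)$-repairable |
| 5 | $(0,0,0)$ | any other disconnected graph |

*In Situations 1 and 4 there is no attack.*

*Proof.* Joining $c$ components takes $c-1$ links, so $D$ repairs exactly when $c\le k+1$. If $G$ is connected, $A$ obtains the largest of $0$, $\tau_R-c_A\kappa$ and $1-\tau-c_A\kappa^*$. If $G$ is disconnected, $A$ obtains the larger of $\tau+\tau_R$ and $1-c_A\kappa^*$. Comparing these values gives the table. ∎

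We use the following decomposition throughout. Let $v_i$ have least degree in $G$ among the nodes outside $B_1\cup\dots\cup B_{i-1}$. The **block** $B_i$ consists of its **center** $v_i$ and the neighbors of $v_i$ outside that union. The blocks partition the nodes, and the centers are pairwise nonadjacent.

Put $d_i=\deg v_i$ and $s_i=|B_i|\le d_i+1$. The $d_i$ are nondecreasing, and every node of $B_i$ has degree at least $d_i$.

**Lemma 2.** *If $n\ge b+k+2$, every $(b,k)$-repairable graph has $d\ge\beta$.*

*Proof.* If there are at most $K$ blocks, then $nd\ge\sum s_i(s_i-1)\ge n(n/K-1)\ge n\beta$.

Otherwise, delete the non-centers of the first $K$ blocks. This isolates $v_1,\dots,v_K$ and spares $v_{K+1}$, so it must use at least $b+1$ deletions. Hence $n_K:=\sum_{i\le K}s_i\ge K(\beta+1)$, and so $d_K\ge\beta$. Since $s(s-1-\beta)\ge(\beta+1)(s-1-\beta)$ for every $s$,
$$n(d-\beta)\ge(\beta+1)\big(n_K-K(\beta+1)\big)+(n-n_K)(d_K-\beta)\ge0.\tag{1}$$
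∎

Up to rounding, this bound is attained by Harary graphs when $k=0<b$, and by $k+1$ disjoint cliques when $b=n-k-2$. We now show what happens between these cases.

## 4 SPE Analysis of the Game

We treat node attacks first and coordinated attacks second. Fix $\varepsilon\in(0,1/2)$. Implied constants and the meaning of "large" may depend on $\varepsilon$.

### 4.1 Regime 1: Node Attacks

**Theorem 1.** *Let $\sigma\le1-\varepsilon$ and $\beta\ge3$. If $\beta\le\sqrt n$, then for every $0\le a\le b$,*
$$\frac{2\,m(n,a,b,k)}{n}=\max\Big\{a,\ \beta+\frac{\log\beta}{\log(1/\sigma)}\Big\}+O(\xi).$$
*Without the assumption $\beta\le\sqrt n$, we still have $2m(n,0,b,k)/n=\beta+O(\log\beta+\beta^2/n)$.*

**Theorem 2.** *Fix $C_0$. Let $\varepsilon\le\sigma\le1-\varepsilon$ and $\beta\le\sqrt n$, with $\beta$ large in terms of $\varepsilon$ and $C_0$. Let $G$ be $(b,k)$-repairable with $d\le\beta+C_0\log\beta$.*

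*Then $G$ contains disjoint cliques, each of size within $(\log\beta)^{11}$ of $\beta$, with the following property. All but $O(n/\log^2\beta)$ nodes lie in one of the cliques and have between $L-O(\log\log\beta)$ and $(\log\beta)^{13}$ neighbors outside it. The implied constants depend on $\varepsilon$ and $C_0$.*

Write $\Psi(b)=\beta+L$, regarded as a function of $b$ with $n$ and $k$ fixed.

**Proposition 1.** *Let $n$ be large, $c_R\ge c_D$, $a\ge1$, $k\ge\sqrt n$, $b'\ge3(k+1)$ and $\sigma\le1-\varepsilon$. In every SPE,*
$$U_D=\max\Big\{1-\frac{c_Dn}{2}\max\{a,\Psi(b)\},\ \ 1-\tau_R-\frac{c_Dn}{2}\Psi(b'),\ \ \tau-c_D(n-1),\ \ 0\Big\}$$
*up to an error $O(c_R+c_Dn\log\log\beta)$.*

*Suppose also that $b'\ge\varepsilon n$ and that $b'/k$ is large. Then an SPE network in Situation 2 has the structure in Theorem 2, with $b'$ in place of $b$. An SPE network in Situation 1 has that structure if $a\le\beta$.*

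Lemmas 3 and 4 give the construction, and Lemmas 5–9 give the lower bound. The three statements are then deduced from these lemmas.

#### The construction

Let $s\le n$ be a positive integer and let $j$ be even. Split the nodes as equally as possible into $\lfloor n/s\rfloor$ cliques, each of at least $s$ nodes. Take $j/2$ independent uniform permutations $\pi_r$ of the nodes. Add all links $\{v,\pi_r(v)\}$, discarding loops and repetitions.

The resulting graph $G(s,j)$ has average degree at most $s+j+2s^2/n$. Let $\widehat W$ denote the union of the cliques that meet $W$. Note that $\widehat W\subseteq W\cup\partial W$.

**Lemma 3.** *Fix a set $W$ of $w\le n/16$ nodes, and suppose $\rho:=z/n+2\sqrt{w/n}\le1$. Then*
$$\mathbb P\big(|W\cup\partial W|\le z,\ |\partial W\setminus\widehat W|\le y\big)\le\rho^{\,jw-y}\sum_{i\le y}\binom{jw}{i}.$$

*Proof.* Reveal the $jw$ values $\pi_r(v)$ and $\pi_r^{-1}(v)$, for $v\in W$, in a fixed order. Skip any value that is already determined. Each answer is uniform on at least $n-2w$ nodes.

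Call an answer *internal* if it lies in $W$. Call it *old* if it is not internal but lies in $\widehat W$ or equals an earlier answer. Otherwise call it *new*. An internal answer causes exactly one later query to be skipped. The number of new answers is $|\partial W\setminus\widehat W|$.

Stop if $\widehat W$ and the answers together exceed $z$ nodes. Until then, an answer is old with conditional probability at most $\zeta=z/(n-2w)$. It is internal with conditional probability at most $\theta^2$, where $\theta=\sqrt{w/(n-2w)}$.

Record the answer types in order, writing one letter for an old or new answer and two letters for an internal answer. This gives a word of length $jw$. Give weight $1$ to each new letter, $\zeta$ to each old letter and $\theta$ to each internal letter. The probability of a word is at most the product of its weights. Words with exactly $i$ new letters therefore have total probability at most $\binom{jw}{i}(\zeta+\theta)^{jw-i}$. Finally, $\zeta+\theta\le\rho$. ∎

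**Lemma 4.** *Let $\sigma\le1-\varepsilon$ and $\beta\ge3$. There are an even $j\le L+O(\xi)$ and a constant $C_1=C_1(\varepsilon)$ such that, for every integer $s\in[\beta,n]$, the following hold simultaneously with positive probability.*

1. *$G(s,j)$ is $(b,k)$-repairable.*
2. *If $s\le3\sqrt n$ and $n$ is large, $G(s,j)$ stays connected after any $s+j-C_1$ or fewer deletions.*

*Proof.* Put $\delta=\min\{\varepsilon^2/36,\,4^{-16}\}$ and $\gamma=\delta/3$. We take $j\ge j_0$ for a large constant $j_0=j_0(\varepsilon)\ge18$.

The probability that some two disjoint sets of at least $\gamma n$ nodes have no link between them is at most $4^n\exp(-\gamma^2nj/2)\le e^{-n}$. Assume that there are no such sets.

For any $X$, let $W$ be the union of all components of $G-X$ except a largest one. Then $w=|W|\le\delta n$, since otherwise the components could be split into two groups of at least $\gamma n$ nodes each. Write $\omega=w/n$.

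*Repairability.* Suppose that $|X|\le b$ and that $G-X$ has more than $K$ components. Each clique meets at most one component. Thus $w\ge K$ and $|\widehat W|\ge sK>b$. Also $|W\cup\partial W|\le b+w$, so $|\partial W\setminus\widehat W|\le w$.

Apply Lemma 3, using $\sum_{i\le w}\binom{jw}{i}\le(ej)^w$. The probability that such a set $W$ exists is at most
$$\sum_{K\le w\le\delta n}f(w/n)^w,\qquad f(\omega)=\frac{e^2j}{\omega}\big(\sigma+3\sqrt\omega\big)^{j-1}.$$
The function $\log f$ is convex in $\log\omega$. To bound the sum by $1/9$, it therefore suffices to show $f\le1/10$ at $\delta$ and at $K/n=\sigma/\beta$. We may assume $\sigma/\beta\le\delta$.

At $\delta$ the bound holds for all $j\ge j_0$, because $\sigma+3\sqrt\delta\le1-\varepsilon/2$. At the other endpoint, put $\rho_0=\sigma+3\sqrt{\sigma/\beta}$. Then $\rho_0\le\min\{1-\varepsilon/2,\,4\sqrt\sigma\}$, and
$$f(\sigma/\beta)\le16e^2j\beta\rho_0^{\,j-3}.$$
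A constant $j$ suffices if $\beta$ is bounded. It also suffices if $\beta$ is large and $\sigma\le\beta^{-1/2}$, since then $\rho_0\le4\beta^{-1/4}$.

In the remaining case, $\rho_0\le\sigma(1+3\beta^{-1/4})$. Take the least even
$$j\ge j_0+L+\frac{2\log\log\beta}{\log(1/\sigma)}.$$
Then $j=O(\log\beta)$ and $\rho_0^{\,j-3}\le2/(\beta\log^2\beta)$, which suffices for large $\beta$.

*Connectivity.* Suppose that $|X|\le s+j-C_1$ and that $G-X$ is disconnected. Apply Lemma 3 with $z=w+s+j$ and $y=w+j-C_1$. Since $j=O(\log n)$, we have $\rho\le7\sqrt\omega\le\omega^{1/4}$. Moreover, $jw-y=(j-1)(w-1)+C_1-1$.

The sets with $w=1$ contribute at most $n2^jn^{-(C_1-1)/4}$, which is at most $1/10$ for a large constant $C_1$. The sets of a given size $w\ge2$ contribute at most
$$\big(e\,2^j\omega^{(j-9)/8}\big)^w\le\big(e(2\omega^{1/16})^j\big)^w\le10^{-w}.$$
The total failure probability is at most $e^{-n}+2/9<1$. ∎

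#### The lower bound

We first show that a cheap repairable network consists mostly of cliques. The adversary can destroy about a fraction $\sigma$ of these cliques, leaving one isolated survivor in each. It has about $\beta$ choices for each survivor. It can therefore hope to find one with $L$ outside neighbors that are being destroyed anyway, because $\beta\sigma^L=1$.

The designer might try to prevent this by correlating the outside neighborhoods within a clique. Lemma 8 shows that doing so permits a different attack.

Put
$$\ell=\log\beta,\qquad\Lambda=\ell^2/\sigma,\qquad\nu=n/\beta,$$
so that $K=\sigma\nu$. **In Lemmas 5–9 we assume** that $\beta$ is large, that $G$ is $(b,k)$-repairable, and that
$$\sigma\le1-\varepsilon,\qquad\Lambda^{100}\le\beta\le\sqrt n,\qquad d\le\beta+C_0\ell.$$
Constants may depend on $C_0$, and $o(\cdot)$ refers to $\beta\to\infty$. We often use $\ell/\sigma=o(\Lambda)$ and $K\ge\beta/\Lambda\ge\Lambda^{99}$.

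Define the **surplus** of a node set by $\Phi(W)=\beta c(W)-|\partial W|$. For an independent set,
$$\Phi(W)=\sum_{v\in W}(\beta-\deg v)+\operatorname{ov}(W),\qquad\operatorname{ov}(W)=\sum_z\big(|\partial\{z\}\cap W|-1\big)^+.\tag{2}$$
Call a random set $W$ **admissible** if it satisfies two conditions:

- $c(W)$ is at most a sum of independent indicators whose total mean is at most $(1-\frac1{2\Lambda})K$;
- $|W|\le\varepsilon n/4$ whenever $c(W)\le K$.

The second condition is automatic for independent sets.

**Lemma 5.** *There is a constant $C$ for which the following hold.*

1. *$\sum_i(\beta-d_i)^+=O(\ell K)$ and $\sum_v|\deg v-\beta|=O(\ell n)$.*
2. *If $|W|\le\varepsilon n/4$ and $c(W)\le K$, then $\Phi(W)\le C\ell(K-c(W))$.*
3. *If $W$ is admissible, then $\mathbb E\Phi(W)\le C\ell(K-\mathbb Ec(W))+1$. In particular, $\mathbb E\Phi(W)=O(\ell K)$.*

*Proof.* *Part 1.* There are more than $K$ blocks, since otherwise $d\ge\beta/\sigma-1$. Inequality (1) gives $n_K\le(1-\varepsilon/2)n$, and then $\beta\le d_K\le\beta+O(\ell)$. Since $\sum_{i\le K}d_i\ge K\beta$,
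$$\sum_i(\beta-d_i)^+\le\sum_{i\le K}(d_i-\beta)^+=O(\ell K).$$
A block with $d_i<\beta$ has at most $\beta+1$ nodes. Hence $\sum_v(\beta-\deg v)^+=O(\ell n)$. Now use $d\le\beta+C_0\ell$.

*Part 2.* By part 1, we can choose $C$ so that all but $\varepsilon n/4$ nodes have degree at most $\beta+C\ell$. If the claim fails, then
$$|\partial W|+(\beta+C\ell)(K-c(W))<b+1.$$
Add $K-c(W)$ nodes to $W$ one at a time, each of degree at most $\beta+C\ell$ and outside the current $W\cup\partial W$. Throughout, $|\partial W|\le b$ and $|W|\le\varepsilon n/2$. At least $\varepsilon n/2$ nodes therefore remain outside, so each step is possible. At the end, deleting $\partial W$ leaves more than $K$ components, a contradiction.

*Part 3.* Chernoff's bound gives $\mathbb P(c(W)>K)\le\exp(-K/(24\Lambda^2))\le e^{-\sqrt K}$. On that event, $\Phi(W)-C\ell(K-c(W))\le(\beta+C\ell)n$, which is polynomial in $K$. Off that event, apply part 2. ∎

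Let $B_1,\dots,B_q$ be the blocks with $d_i\le(1+1/\Lambda)\beta$, and let $Z_0$ be the union of the other blocks. From now on, blocks and centers refer to indices $i\le q$. Put
$$o_i=d_i+1-s_i,\qquad e_i=\frac1\beta\sum_{u\in B_i}(\deg u-d_i).$$
Both quantities are nonnegative.

**Lemma 6.** *We have $q=\nu(1+O(\Lambda^2/\beta))$ and*
$$\sum_i|d_i-\beta|+\sum_ie_i=O(\ell\nu),\qquad\sum_io_i\le\Lambda\nu,\qquad\sum_i|s_i-\beta|\le\Lambda\nu,$$
$$\sum_i(d_i+e_i-\beta)\le\nu(d-\beta+2).\tag{3}$$
*The set $Z_0$ has size $O(\ell\Lambda\nu)$ and total degree $O(\ell\Lambda n)$.*

*Proof.* The claims about $Z_0$ follow from Lemma 5(1), since each node of $Z_0$ has degree greater than $(1+1/\Lambda)\beta$.

Let $q'=\min\{q,\lfloor2\nu\rfloor\}$, and put
$$T=\sum_{i\le q'}o_i,\qquad P=\sum_{i\le q'}(d_i-\beta)^+.$$
Choose each of the first $q'$ centers independently with probability $p_0=\sigma/4$. The resulting set is admissible.

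A node adjacent to $t\ge1$ of these centers contributes at least $p_0^2(t-1)$ to the expected overlap. The values $t-1$ sum to $T$. Thus (2) and Lemma 5 give
$$p_0T\le P+O(\ell\nu).$$
When $d_i\ge\beta$, we have $\beta\le s_i+o_i$. Multiplying by $d_i-\beta\le\beta/\Lambda$ and summing gives
$$P\le O(\ell\nu)+T/\Lambda.$$
It follows that $T=O(\ell\nu/\sigma)=o(\Lambda\nu)$ and $P=O(\ell\nu)$.

Together with Lemma 5(1), this yields $\sum_{i\le q'}|s_i-\beta|\le\Lambda\nu$. Hence $q'\le\nu(1+\Lambda/\beta)$, so $q'=q$. The estimate for $q$ follows from $\sum_is_i=n-|Z_0|$.

Finally, summing degrees over the blocks gives
$$\nu(d-\beta)\ge\sum_i\Big(e_i+\frac{s_i}\beta(d_i-\beta)\Big).$$
Also,
$$(d_i-\beta)\Big(1-\frac{s_i}\beta\Big)\le\frac{(d_i-\beta)(o_i-1)}\beta\le\frac{o_i}\Lambda+\frac{|d_i-\beta|}\beta,$$
and the right side sums to at most $2\nu$. This proves (3), which in turn gives $\sum e_i=O(\ell\nu)$. ∎

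For $u\in B_i$, let $\operatorname{ext}(u)$ be its number of neighbors outside $B_i$. Call $u\in B_i\setminus\{v_i\}$ **private** if $\deg u\le2\beta$ and $v_i$ is the only center adjacent to it. Define the **module**
$$Q_i=\{u\in B_i\text{ private}:\ \operatorname{ext}(u)\le\beta/\Lambda^2,\ |\deg u-\beta|\le\beta/\Lambda^2\}.$$
Let $Z$ be the set of nodes in no module.

**Lemma 7.** *We have $\sum_{u\text{ private}}\operatorname{ext}(u)=O(\ell\Lambda n)$ and $|Z|\le\Lambda^4\nu$. All but $O(\nu/\Lambda)$ modules are cliques.*

*Proof.* Choose each center with probability $p_0=\sigma/4$, and mark each private node with probability $r=\sigma/(8\beta)$, all independently. Let $W$ contain the chosen centers. Add to it every marked node that has no marked neighbor and whose own center is not chosen.

The set $W$ is independent and admissible. Each private node belongs to it with probability at least $r/2$. Also, $\mathbb E\sum_{v\in W}(\deg v-\beta)^+=O(\ell K)$.

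Suppose that a private node $u\in B_i$ has a neighbor $z\in B_h$, where $h\ne i$. Then $z\ne v_h$, so $z$ is adjacent to $v_h$. The pair $(u,z)$ contributes one to the overlap whenever $u,v_h\in W$. This has probability at least $rp_0/2$.

By (2) and Lemma 5, there are $O(\ell K/(rp_0))=O(\ell n/\sigma)$ such pairs. Adding the links to $Z_0$ proves the first claim.

The blocks contain at most $q+\sum o_i+O(\ell\nu)=O(\Lambda\nu)$ non-private nodes. By Markov's inequality, $O(\ell\Lambda^3\nu)$ private nodes fail a condition defining $Q_i$. Including $Z_0$, we obtain $|Z|\le\Lambda^4\nu$.

At most $\nu/\Lambda$ blocks have $|s_i-\beta|>\Lambda^2$. Suppose that $t$ of the other blocks have a module that is not a clique, and choose a nonadjacent pair in each such module. The two nodes of a pair have at least $\beta/2$ common neighbors in their block.

Each pair has links to at most $2\beta/\Lambda^2$ other pairs. We can therefore choose $t'=\lceil t\Lambda^2/(3\beta)\rceil$ pairs whose union $W$ is independent, and $2t'\le K$. By (2),
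$$\Phi(W)\ge t'(\beta/2-2\beta/\Lambda^2)\ge t\Lambda^2/9.$$
Lemma 5(2) now gives $t=O(\ell K/\Lambda^2)=O(\nu/\Lambda)$. ∎

Set
$$p=\Big(1-\frac1\Lambda\Big)\sigma,\qquad J=\Big\lfloor\frac{\log(\beta/\Lambda^{28})}{\log(1/\sigma)}\Big\rfloor.$$
Then $J=L-O(\xi)$ and $J=O(\ell)$. Moreover,
$$p^J\ge\frac{\Lambda^{28}}{2\beta},\qquad\frac{3K}{4\Lambda}\le K-pq\le\frac{2K}\Lambda.\tag{4}$$

Call $u\in Q_i$ **plain** if $\operatorname{ext}(u)\le\Lambda^6$. Let $\Gamma(u)$ be the set of indices $h\ne i$ such that $u$ has a neighbor in $Q_h$. Let $f_i(h)$ be the number of plain nodes $u\in Q_i$ with $h\in\Gamma(u)$.

Call a plain node $u\in Q_i$ **sound** if there are distinct indices $h_1(u),\dots,h_J(u)\in\Gamma(u)$ such that
$$f_i(h_t(u))\le\Lambda^{23}p^{-t}\qquad(1\le t\le J).\tag{5}$$

**Lemma 8.** *All but $3n/\Lambda^4$ nodes are sound.*

*Proof.* By Lemma 7, at most $2n/\Lambda^4$ nodes are not plain.

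Call a plain node $u\in Q_i$ *$t$-deficient* if fewer than $t$ indices $h\in\Gamma(u)$ satisfy $f_i(h)\le\Lambda^{23}p^{-t}$. Sorting $\Gamma(u)$ by frequency shows that a plain node is sound unless it is $t$-deficient for some $t\le J$.

Fix $t$, and let $M$ be the number of $t$-deficient nodes. Put
$$Y_i=\{h:f_i(h)>\Lambda^{23}p^{-t}\},\qquad y=3\beta p^t\Lambda^{-17}.$$
Since $\sum_hf_i(h)\le2\beta\Lambda^6$, and $y\ge3$ by (4), we have $|Y_i|+1\le y$.

Call the $q_0=\lfloor K/(4\Lambda y)\rfloor$ modules with the most $t$-deficient nodes *favored*. Since $K\ge\beta/\Lambda$, we have $q_0\ge1$. Consequently, $q_0/q\ge1/(16\Lambda^2y)$.

Form an index set $I$ as follows. Include each favored index $i$ and all of its set $Y_i$. Include every other index independently with probability $p$. By (4), $\mathbb E|I|\le(1-\frac1{2\Lambda})K$.

Let $R$ consist of the $t$-deficient nodes $u$ in favored modules for which $\Gamma(u)\subseteq I$. A $t$-deficient node of $Q_i$ has fewer than $t$ indices in $\Gamma(u)\setminus Y_i$. Therefore
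$$\mathbb E|R|\ge p^t\frac{q_0}qM\ge\frac{M\Lambda^{15}}{48\beta}.\tag{6}$$

Greedily choose $R'\subseteq R$ of size $\lceil|R|/(\Lambda^6+1)\rceil$ with no link between different modules. Put $W=\{v_i:i\in I\}\cup R'$. Each node of $R'$ is adjacent to its own center and to no other center. Thus $c(W)=|I|$, and $W$ is admissible.

Every neighbor of a node of $R'$ either lies in $Z$ or is adjacent to a center indexed by $I$. The nodes of $R'$ are themselves adjacent to such centers, but do not lie in $\partial W$. Hence
$$|\partial W|\le\sum_{i\in I}d_i-|R'|+|Z|.$$
It follows that $\Phi(W)\ge|R'|-\Lambda^4\nu-O(\ell\nu)$. Lemma 5 gives $\mathbb E|R'|\le2\Lambda^4\nu$, and so $\mathbb E|R|\le4\Lambda^{10}\nu$.

Comparing with (6), we get $M\le192n/\Lambda^5$. Summing over $t\le J=o(\Lambda)$ completes the proof. ∎

Call an index $i$ **good** if all of the following hold:

- $Q_i$ is a clique;
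- $|s_i-\beta|\le\Lambda^2$ and $e_i\le\Lambda^2$;
- $|B_i\cap Z|\le\Lambda^5$;
- at most $\beta/\Lambda^3$ nodes of $B_i$ are not sound.

By Lemmas 6–8 and Markov's inequality, all but $O(\nu/\Lambda)$ indices are good.

The last step uses Haxell's theorem [14]: *if a graph has maximum degree at most $\Delta$, where $\Delta\ge1$, and its vertices are partitioned into classes of size at least $2\Delta$, then some independent set contains one vertex from each class.*

**Lemma 9.** *We have $d\ge\beta+J-O(1)$.*

*Proof.* For good $i$, let $U_i$ be the set of sound nodes of $Q_i$ with degree at most $d_i+e_i+1$. At most $\beta e_i/(e_i+1)$ nodes of $B_i$ exceed this degree. Hence
$$|U_i|\ge\frac\beta{\Lambda^2+1}-\Lambda^2-\frac\beta{\Lambda^3}\ge\frac\beta{2\Lambda^2}.$$

Let $I$ contain each index independently with probability $p$. Call $u\in U_i$ *ready* if $S_u=\{h_1(u),\dots,h_J(u)\}\subseteq I$. The number $N_i$ of ready nodes in $U_i$ has mean $\mu_i=|U_i|p^J\ge\Lambda^{26}/4$.

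To bound its variance, fix $u$ and consider $u'\in U_i$ with $S_{u'}\cap S_u\ne\emptyset$. Let $t$ be least with $h_t(u)\in S_{u'}$. Then $|S_{u'}\setminus S_u|\ge t-1$, so both nodes are ready with probability at most $p^{J+t-1}$. By (5), at most $\Lambda^{23}p^{-t}$ nodes $u'$ give this value of $t$. Therefore
$$\operatorname{Var}N_i\le\mu_iJ\Lambda^{23}/p\le\mu_i\Lambda^{24}.$$
Chebyshev's inequality gives $N_i\ge\mu_i/2\ge2\Lambda^6$ with probability at least $1-1/\Lambda$. This event is independent of whether $i\in I$.

Call $i\in I$ *successful* if it is good and $N_i\ge2\Lambda^6$. Apply Haxell's theorem to the ready nodes of successful modules, keeping only links between different modules. It gives pairwise nonadjacent ready nodes $u_i$, one for each successful $i$. For all other $i\in I$, put $u_i=v_i$.

Because ready nodes are private, $W=\{u_i:i\in I\}$ is independent. It is admissible by (4).

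For every $h\in I$, the node $u_h$ is adjacent to all of $Q_h\setminus\{u_h\}$. A successful representative $u_i$ has a neighbor in $Q_h$ for each $h\in S_{u_i}\subseteq I$. That neighbor is not $u_h$, so it is also adjacent to $u_h$. Thus each successful index contributes at least $J$ to $\operatorname{ov}(W)$.

By (2) and (3),
$$\mathbb E\Phi(W)\ge p\sum_i(\beta-d_i-e_i-1)+pJ\big(q-O(\nu/\Lambda)\big)\ge p\nu\big(J-(d-\beta)-O(1)\big).$$
On the other hand, Lemma 5(3) and (4) give $\mathbb E\Phi(W)\le2C\ell K/\Lambda+1=o(K)$. Since $p\nu\ge K/2$, the lemma follows. ∎

#### Proofs of the main statements

*Proof of Theorem 1.* We may assume that $n$ is large, since otherwise the error terms cover everything.

For the lower bound, resilience forces minimum degree greater than $a$. It remains to show $d\ge\beta+L-O(\xi)$. This is trivial for bounded $\beta$. For large $\beta$, Lemma 2 gives $d\ge\beta$. That suffices when $\beta<\Lambda^{100}$, since then $L=O(\xi)$. Otherwise, either $d>\beta+L$, or Lemma 9 applies with $C_0=1/\varepsilon$.

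For the upper bound with $a<2\beta$, apply Lemma 4 with $s=\max\{\lceil\beta\rceil,\ a-j+C_1\}\le3\sqrt n$.

For $a\ge2\beta$, place the nodes on a cycle and join each to the $r=\lceil(a+1)/2\rceil$ nearest nodes on either side. Leaving $c\ge2$ components requires deleting $c$ disjoint runs of $r$ nodes. Since $2r>a$ and $(k+2)r>b$, this graph is resilient. Its degree is at most $a+2$.

For the last assertion, the lower bound again follows from Lemma 2. For the upper bound, use Lemma 4(1) with $s=\lceil\beta\rceil$ and add a spanning path. ∎

*Proof of Theorem 2.* Here $\Lambda=\Theta(\log^2\beta)$, so Lemmas 5–9 apply. Take the modules with good indices. They are cliques whose sizes are within $2\Lambda^5$ of $\beta$. Their sound nodes comprise all but $O(n/\Lambda)$ nodes of $G$. Each such node has at least $J$ and at most $\Lambda^6+\Lambda^5$ neighbors outside its module. ∎

*Proof of Proposition 1.* Up to the stated error, $D$ secures the first entry by building a minimum resilient network. A tree secures the third entry, and the empty network secures the fourth.

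For the second entry, take a minimum $(1,b'+1,k-1)$-resilient graph on $n-1$ nodes. Attach the last node by a single link. The resulting graph has $\kappa=1$ and $\kappa^*\ge b'+2$, so it leads to Situation 2, and exactly one link is needed for repair. Since $k\ge\sqrt n$, replacing $(n,b',k)$ by $(n-1,b'+1,k-1)$ changes $\Psi$ by $O(1)$. Theorem 1, applied with $\varepsilon/2$, gives the required payoff.

Conversely, Situations 1, 3 and 5 give $D$ at most $1-c_Dm(n,a,b,k)$, $\tau-c_D(n-1)$ and $0$, respectively. In Situation 2, $G$ is $(0,b',k)$-resilient. In Situation 4, $G+\mathcal E_2$ is. Since $c_R\ge c_D$, both situations give
$$U_D\le1-\tau_R-c_Dm(n,0,b',k).$$
Theorem 1 now proves the payoff formula.

Situation 2 involves at least one repair link. An SPE network in that situation therefore has no more links than the network just constructed. An SPE network in Situation 1 is a minimum resilient graph. Theorem 1 bounds the average degree in each case, and Theorem 2 gives the structure. ∎

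### 4.2 Regime 2: Coordinated Node and Link Attacks

The modular design works because isolated survivors must be nonadjacent. An adversary who can also cut links can remove this obstacle. For such an adversary we solve the design problem to first order.

Let $d^*(n,b,g,k)$ be the least average degree of an $n$-node graph that has at most $k+1$ components after any deletion of at most $b$ nodes and $g$ links. In this subsection, $\sigma\in(0,1)$ is fixed. For a Poisson variable $\operatorname{Po}(x)$, put
$$\phi_t(x)=\mathbb E\min\{\operatorname{Po}(x),t\},$$
$$H(x)=\max_{t\in\mathbb Z_{\ge0}}\big(\phi_t(x)-t\sigma\big)=\sum_{t\ge1}\big(\mathbb P(\operatorname{Po}(x)\ge t)-\sigma\big)^+.$$
The function $H$ is continuous. It vanishes up to $x_0=\log\frac1{1-\sigma}$ and then increases strictly to infinity.

**Theorem 3.** *Let $n\to\infty$ with $b/n\to\sigma$, $g/n\to\lambda\in[0,\infty)$, $k\to\infty$, $k=o(n)$ and $g/k\to\infty$. Let $x^*\ge x_0$ solve $H(x^*)=\lambda$. Then*
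$$d^*(n,b,g,k)=(x^*+o(1))\,\frac nk.$$
*Binomial random graphs attain this asymptotically.*

*Proof.* *Lower bound.* Suppose $d\le x_1n/k$ for a fixed $x_1\in(0,x^*)$. Choose $\eta\in(0,1/2)$ with $x_2=(1+3\eta)x_1<x^*$.

At least $(1-\eta)n$ nodes have degree at most $x_1n/(\eta k)$. Put each of them in $S$ independently with probability $p=(1+3\eta)k/n$. With high probability, $|S|\ge k+2$. The expected number of links inside $S$ is $O(k)$, so with high probability there are $o(g)$ of them.

Let $Y_v$ be the number of neighbors of $v$ in $S$, and put $\Sigma_t=\sum_v\min\{Y_v,t\}$. The variable $Y_v$ is stochastically dominated by $\operatorname{Po}(-\deg v\cdot\log(1-p))$. Since $\phi_t$ is increasing and concave,
$$\mathbb E\Sigma_t\le(\phi_t(x_2)+o(1))n.$$
Changing whether $u\in S$ changes $\Sigma_t$ by at most $\deg u$. The Efron–Stein inequality therefore gives
$$\operatorname{Var}\Sigma_t\le p\cdot\frac{x_1n}{\eta k}\cdot nd=O(n^2/k).$$
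Thus, with high probability, $\Sigma_t\le(\phi_t(x_2)+o(1))n$ for each fixed $t$. In the same way, $\sum_vY_v\le(x_2+o(1))n$.

Delete the $b$ nodes with largest $Y_v$, sparing any that lie in $S$. The number of surviving links leaving $S$ is at most
$$\sum_{t\ge1}\big(|\{v:Y_v\ge t\}|-b\big)^+=\max_{t\ge0}(\Sigma_t-tb).$$
Only boundedly many values of $t$ can attain this maximum. If $\lambda=0$, then $\Sigma_1<b$ and the maximum is zero. If $\lambda>0$, it is at most $(H(x_2)+o(1))n$, where $H(x_2)<\lambda$.

In either case, at most $g$ cuts suffice to isolate every node of $S$. This leaves at least $k+2$ components.

*Upper bound.* Fix $x_3>x^*$ and include each link independently with probability $x_3/k$. Choose $t\ge1$ and $\eta>0$ with $\phi_t(x_3)-t\sigma>\lambda+5t\eta$. With high probability, the following three properties hold.

- The average degree is $(x_3+o(1))n/k$.
- Every set $S$ of $k+1$ nodes satisfies $\sum_{v\notin S}\min\{Y_v,t\}\ge(\phi_t(x_3)-\eta)n$. For each $S$ the summands are independent, so the failure probability is $e^{-\Omega(n)}$. There are only $e^{o(n)}$ choices of $S$.
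- Any two disjoint sets of at least $\eta n$ nodes are joined by more than $g$ links. The expected number of such links divided by $n$ tends to infinity, so Chernoff's bound absorbs the $4^n$ choices.

Suppose that an attack leaves at least $k+2$ components. By the third property, at most $3\eta n$ survivors lie outside a largest component $V_0$. Form $S$ by taking one node from each of $k+1$ other components. Every link from $S$ to $V_0$ was cut, so
$$g\ge\sum_{v\in V_0}Y_v\ge(\phi_t(x_3)-\eta)n-t(b+3\eta n)\ge(\lambda+t\eta-o(1))n.$$
This contradicts $g/n\to\lambda$. ∎

## 5 Case Studies

Consider a large swarm of relay UAVs, with the timing $\tau=0.3$ and $\tau_R=0.2$ used in [1]. Let $B\to\infty$ with $B\le\sqrt n/3$. Up to perturbations that remove ties, take
$$c_A=\frac1n,\qquad c_R=\frac Bn,\qquad c_D=\frac1{2nB}.$$
Then $b'\sim n/2$ and $b'/k\sim B$.

Full deterrence needs degree about $0.2n$ and gives a negative payoff. Building a tree and abandoning it after the attack gives $0.3+o(1)$. By Proposition 1, the equilibrium payoff is $0.55+o(1)$. Situation 4 gives at most $0.5$, so every SPE lies in Situation 2.

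The equilibrium network therefore consists mostly of cliques of about $B$ UAVs. The adversary makes a repairable attack, because a fatal one is too expensive. A Harary ring would need degree about $2B$ to discourage the fatal attack. Its extra cost would erase the entire advantage over the tree.

The table compares designs for $k\ge\sqrt n$ and $\beta\to\infty$. The second column omits an $O(\log\log\beta)$ term, and the last two columns give leading terms. The ring in the third column is the one from the proof of Theorem 1, which is repairable exactly when $(k+2)r>b$.

| Fraction destroyed | Optimal degree, node attacks | Harary ring, node attacks | Optimal degree, with $k\ll g\ll n$ link cuts |
|---|---|---|---|
| $1/4$ | $\beta+0.5\log_2\beta$ | $2\beta$ | $1.15\,\beta$ |
| $1/2$ | $\beta+\log_2\beta$ | $2\beta$ | $1.39\,\beta$ |
| $3/4$ | $\beta+\log_{4/3}\beta$ | $2\beta$ | $1.85\,\beta$ |

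## 6 Conclusion

We have determined the first two terms of the cost of protecting a repairable network against node attacks, for $\sigma\le1-\varepsilon$ and $3\le\beta\le\sqrt n$. When a constant fraction of the nodes is at risk and $\beta$ is large, optimal networks must be modular. Once the adversary can also cut many more links than the designer can repair, the cost rises by a constant factor and random graphs become asymptotically optimal.

We leave open the $\log\log\beta$ term, the second term when $\beta>\sqrt n$ or $\sigma\to1$, and the transition between the two architectures when $g$ is comparable to $k$.
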